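\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\be}{\mathbf e}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cvd}{\overset{\mathcal D}{\longrightarrow}}

\title{On John's test for sphericity in panels of any shape\\ with many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the null distribution of John's statistic computed from the residuals of a fixed effects panel regression with $n$ units, $T$ periods and $k$ strictly exogenous regressors. Earlier results keep $k$ fixed and restrict the growth of $n/T$. Here the design and the ratio $n/T$ are arbitrary, and the regressors may absorb almost all degrees of freedom. John's statistic and a design-adjusted version of it are asymptotically normal once the fraction $\rho$ of degrees of freedom left in the residuals satisfies $\rho^2\min(n,T)\to\infty$. This threshold is sharp for the adjusted statistic. The errors need four moments if $\rho$ stays away from zero, and eight otherwise. The familiar $N(0,4)$ limit holds for every design if $k=o(\sqrt{nT})$, and this rate is also sharp. In particular, we settle the case where $n$ is of order $T^2$ or larger, left open by Li (2022). A kurtosis-matching bootstrap remains valid when only one of $n$ and $T$ diverges.
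\end{abstract}

\section{Introduction}

We study the panel regression with individual effects
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.
\end{equation}
The number $k$ of regressors may depend on $n$ and $T$. Time effects, group-by-time effects, individual trends and heterogeneous slopes are therefore special cases. Writing $\Sigma_n$ for the covariance matrix of $\nu_t=(\nu_{1t},\dots,\nu_{nt})'$, we wish to test
\begin{equation}
H_0:\ \Sigma_n=\sigma_\nu^2I_n\ \text{ for some }\sigma_\nu^2>0
\end{equation}
against cross-sectional correlation or heteroskedasticity.

For observed data, the test of John (1971, 1972) is remarkably insensitive to the dimension; see Ledoit and Wolf (2002), Wang and Yao (2013), Li and Yao (2016) and Qiu, Li and Yao (2023). Baltagi, Feng and Kao (2011) applied it to the residuals of \eqref{model} under normal errors, and Baltagi, Kao and Wang (2017) studied its power. Baltagi, Kao and Peng (2015) handled non-normal errors with a different statistic, the U-statistic of Chen, Zhang and Zhong (2010). The work closest to ours is Li (2022), who treats the residual-based John's test with non-normal errors and lets $n/T$ diverge. That paper leaves open the case where $n$ is of order $T^2$ or larger.

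These panel results take $k$ fixed, as does the recent test of approximate sphericity of Tieplova, D\"ornemann and Kutta (2026). They proceed by showing that the estimation of $\beta$ is negligible, which need not be true when $k$ is large. Limit theorems for separable covariance models (Bai, Li and Pan, 2019; Ren et al., 2026) allow dependence along both dimensions. They require a Kronecker structure, which regression residuals generally lack.

Our contributions are the following.
\begin{enumerate}
\item {\bf Arbitrary designs and arbitrary $n/T$.} We obtain a feasible normal approximation whenever the residual degrees of freedom are of larger order than $nT/\sqrt{\min(n,T)}$. This allows $k/(nT)\to1$. No moment, leverage or eigenvalue condition is placed on the regressors. For the adjusted statistic, the threshold cannot be lowered.
\item {\bf The exact range of the $N(0,4)$ limit.} For $k=o(nT)$ we give a necessary and sufficient condition on the design. It holds for all designs exactly when $k=o(\sqrt{nT})$. This answers the question of Li (2022), with four moments of the errors in place of eight.
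\item {\bf Short and narrow panels.} One bootstrap test has the correct asymptotic size whether $T$ is fixed, $n$ is fixed, or both diverge.
\end{enumerate}
The main new step is a variance lower bound that holds for every design (Lemma \ref{geometry}). It is a matrix analogue of the classical Cauchy--Schwarz count of four-cycles in a bipartite graph. To pass from it to a normal limit, we combine Lindeberg replacement with the fourth moment theorem, following Nourdin, Peccati and Reinert (2010).

Section 2 recalls the known null limits. Section 3 states the new ones, Section 4 treats power, and Section 5 concludes. The proofs are in the Appendix.

\section{John's test for raw data and for residuals}

\subsection{Raw data}
Let $V=(\nu_{it})$ be the $n\times T$ error matrix. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_\op$ is the spectral norm. John's statistic is
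\[
U=\frac{n\,p(V)}{\|V\|^4}-1,\qquad\text{where } p(X)=\tr\{(XX')^2\}.
\]
For centered i.i.d.\ entries with finite kurtosis $\gamma_4$, one has $TU-n\cvd N(\gamma_4-2,4)$ as $n,T\to\infty$. Wang and Yao (2013) proved this for $n/T\to c\in(0,\infty)$, and Li and Yao (2016) for $n/T\to\infty$.

\subsection{Panel residuals}
Let $\hat V=(\hat\nu_{it})$ be the matrix of within residuals, and put
\[
\hat U=\frac{n\,p(\hat V)}{\|\hat V\|^4}-1,\qquad
\hat\gamma_4=\frac{nT\sum_{i,t}\hat\nu_{it}^4}{\|\hat V\|^4}.
\]
All statistics are set to zero if $\hat V=0$. For normal errors and $n/T\to c\in(0,\infty)$, Baltagi, Feng and Kao (2011) showed that $T\hat U-n-n/(T-1)\cvd N(1,4)$. The general residual-based John's (GRJ) test of Li (2022) uses
\begin{equation}\label{Li}
T\hat U-n-\frac nT-(\hat\gamma_4-2)\cvd N(0,4),
\end{equation}
where we have written the kurtosis estimate in scale-free form. The assumptions there include a fixed $k$, bounded fourth moments of the regressors and bounded eighth moments of the errors. The ratio $n/T$ either converges or diverges in a regime indexed by a growth exponent between 1 and 2.

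\section{Extension of the GRJ test}

Put $N=nT$, $M=\max(n,T)$ and $m=\min(n,T)$. Let $\vect$ stack the rows of an $n\times T$ matrix into a vector of $\mathbb R^N$. Subscripts $a,b,c,e$ run over the $N$ cells $(i,t)$. Let $C_T=I_T-\mathbf 1\mathbf 1'/T$ and $Q_0=I_n\otimes C_T$. Let $P$ be the orthogonal projection onto the span of the demeaned regressors; after dropping redundant regressors, it has rank $k$. Then
\[
\vect\hat V=Q\vect V,\qquad Q=Q_0-P.
\]
The residual degrees of freedom, their fraction and the variance estimate are
\[
d=n(T-1)-k,\qquad \rho=d/N,\qquad \hat s=\|\hat V\|^2/d .
\]

\begin{assumption}\label{A1}
The regressors are independent of the errors. We condition on them, so that $Q$ is nonrandom.
\end{assumption}
\begin{assumption}\label{A2}
$V=\Sigma_n^{1/2}(z_{it})$, where the $z_{it}$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and fourth moment $\gamma_4<\infty$. We write $\kappa=\gamma_4-3$ and $z=\vect(z_{it})$.
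\end{assumption}
\begin{assumption}\label{A3}
$\rho^2m\to\infty$, and either $\liminf\rho>0$ or $\E z_{11}^8<\infty$.
\end{assumption}

\subsection{The null distribution for an arbitrary design}

For a symmetric $N\times N$ matrix $F$, define its two partial traces and its partial transpose by
\[
F^{[1]}_{ij}=\sum_tF_{it,jt},\qquad F^{[2]}_{st}=\sum_iF_{is,it},\qquad F^\dagger_{is,jt}=F_{it,js}.
\]
Set
\[
A=Q^{[1]},\qquad B=Q^{[2]},\qquad \xi=\|A\|^2+\|B\|^2,\qquad \theta=\langle Q^\dagger,Q\rangle .
\]
The centered John's statistic $J$ and the \emph{adjusted John's statistic} $D$ are
\begin{equation}\label{JD}
J=\frac{d^2}{n}(\hat U+1)-\xi-\theta,\qquad
D=J-2\left\{\frac{\tr(\hat V'A\hat V)+\tr(\hat VB\hat V')}{\hat s}-\xi\right\}.
\end{equation}
The adjustment removes a fluctuation caused by imbalance in the design. It vanishes when $k=0$.

Let $q_a$ be column $a$ of $Q$, viewed as an $n\times T$ matrix. Let $\cP(X_1,X_2,X_3,X_4)$ be the average of $\tr(X_1X_2'X_3X_4')$ over the 24 orderings of its arguments. Define
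\begin{gather*}
f_{abce}=\cP(q_a,q_b,q_c,q_e),\qquad \omega=\sum_ap(q_a),\qquad \tau^2=24\|f\|^2,\\
H=2Q\{A\otimes I_T+I_n\otimes B-(\xi/d)I_N\}Q,\qquad \lambda^2=2\|H\|^2+\kappa\sum_aH_{aa}^2 .
\end{gather*}
The only unknown in these quantities is $\kappa$. Since residuals are mixtures of errors, $\hat\gamma_4$ may be inconsistent when $k$ is comparable to $N$. We use instead
\[
\hat\kappa=\frac1\eta\sum_a\left(\frac{\hat\nu_a^4}{\hat s^2}-6Q_{aa}\frac{\hat\nu_a^2}{\hat s}+3Q_{aa}^2\right),\qquad \eta=\sum_{a,b}Q_{ab}^4 .
\]
Correcting residual kurtosis by fourth powers of the entries of $Q$ goes back to Anscombe (1961); see also Bai, Pan and Yin (2016).

\begin{theorem}\label{main}
Under $H_0$ and Assumptions \ref{A1}--\ref{A3},
\[
\frac{J-\hat\kappa\omega}{\sqrt{\tau^2+\lambda^2}}\cvd N(0,1)
\qquad\text{and}\qquad
\frac{D-\hat\kappa\omega}{\tau}\cvd N(0,1).
\]
If $\gamma_4>1$, then $\kappa$ may be replaced by $\hat\kappa$ in $\lambda^2$.
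\end{theorem}

The theorem rests on the next proposition, in which $\sum^*$ denotes a sum over distinct indices.

\begin{proposition}\label{expansion}
Under the conditions of Theorem \ref{main}:
\begin{itemize}
\item[(a)] $\tau\ge\rho^2N/2$ eventually, and $D=\kappa\omega+\sum^*f_{abce}z_az_bz_cz_e+o_p(\tau)$;
\item[(b)] $\hat\kappa-\kappa=o_p(1)$ and $\omega(\hat\kappa-\kappa)=o_p(\tau)$.
\end{itemize}
\end{proposition}

The growth condition in Assumption \ref{A3} is sharp for $D$, whatever the shape of the panel.

\begin{theorem}\label{sharp}
Let $n,T\to\infty$ in any manner, and let $c\in(0,\infty)$. There are designs with $\rho^2m\to c$ for which, under $H_0$ with normal errors, $(D-\hat\kappa\omega)/\tau$ does not converge in distribution to $N(0,1)$.
\end{theorem}

\subsection{When the design can be ignored}

Consider the GRJ statistic with the centering $n/(T-1)$ of Baltagi, Feng and Kao (2011),
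\[
G=T\hat U-n-\frac n{T-1}-(\hat\gamma_4-2).
\]
We measure the imbalance of the design by
\begin{equation}\label{Delta}
\Delta=\|A^\circ\|^2+\|B^\circ\|^2,\qquad A^\circ=A-\frac dnI_n,\qquad B^\circ=B-\frac d{T-1}C_T .
\end{equation}

\begin{theorem}\label{GRJ}
Suppose that $H_0$ and Assumptions \ref{A1}--\ref{A2} hold, $n,T\to\infty$ in any manner, and $k=o(N)$.
\begin{itemize}
\item[(a)] If $\Delta/N\to c<\infty$, then $G\cvd N(c,4)$. If $\Delta/N\to\infty$, then $G\to\infty$ in probability. Hence $G\cvd N(0,4)$ if and only if $\Delta=o(N)$.
\item[(b)] $G\cvd N(0,4)$ for every sequence of designs with $k$ regressors if and only if $k=o(\sqrt{nT})$.
\item[(c)] $D/N-(\hat\gamma_4-3)\cvd N(0,4)$ for every sequence of designs.
\end{itemize}
\end{theorem}

\begin{remark}
The statistic in \eqref{Li} equals $G+n/\{T(T-1)\}$. For fixed $k$ it therefore tends to $N(c,4)$ when $n/T^2\to c<\infty$, and to infinity when $n/T^2\to\infty$. Thus \eqref{Li} holds exactly when $n=o(T^2)$, while $G$ needs no such restriction.
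\end{remark}

\begin{remark}
If the regressors are the time dummies, then $k=T-1$ and $\Delta=(T-1)^2(1-1/n)$. In this two-way model, $G$ is correctly centered only when $T/n\to0$. Part (c) applies for every ratio.
\end{remark}

\subsection{Panels with one bounded dimension}

If $n$ or $T$ stays bounded, the limit of $D$ is no longer normal. It still depends on the error law only through $\gamma_4$. For $\gamma\ge1$, let the $z_a^*$ be i.i.d., equal to $\pm\sqrt\gamma$ with probability $1/(2\gamma)$ each and to $0$ otherwise. They have variance $1$ and fourth moment $\gamma$. Let $\mathcal F_\gamma$ be the distribution function of $D$ computed from the residual vector $Qz^*$. Simulating it requires neither $\tau$ nor $\omega$.

\begin{theorem}\label{boot}
Suppose that $H_0$ and Assumptions \ref{A1}--\ref{A2} hold with $\gamma_4>1$. Let $nT\to\infty$ and $d\ge M+\varepsilon N$ for some fixed $\varepsilon>0$. With $\tilde\gamma=\max(1,3+\hat\kappa)$,
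\[
\sup_x|\mathcal F_{\tilde\gamma}(x)-\Pr(D\le x)|\to0\quad\text{in probability}.
\]
The test that rejects when $\mathcal F_{\tilde\gamma}(D)>1-\alpha$ has asymptotic size $\alpha$.
\end{theorem}

When $k=o(N)$, this covers every sequence with $n\ge2$, $T\ge3$ and $nT\to\infty$. One cannot take $\varepsilon=0$: for $T=2$ and $k=0$ we have $d=n$, and $D$ is constant on $\{\hat V\ne0\}$.

\section{Asymptotic power}

The statistics are scale-free, so we normalize $\tr\Sigma_n=n$. Put
\[
\psi_n=\frac Tn\|\Sigma_n-I_n\|^2 .
\]
Let $\Phi$ be the standard normal distribution function and $Z_\alpha$ its upper $\alpha$ quantile.

\begin{theorem}\label{power}
Suppose that Assumptions \ref{A1}--\ref{A2} hold, $\|\Sigma_n\|_\op=O(1)$, $n,T\to\infty$ in any manner, and $k=o(\sqrt{nT})$. Then
\[
\Pr(G>2Z_\alpha)-\Phi(\psi_n/2-Z_\alpha)\to0 .
\]
\end{theorem}

\begin{remark}
For a fixed number of bounded spikes $h_1,\dots,h_r$, we have $\psi_n\sim(T/n)\sum_jh_j^2$. When $n/T\to c\in(0,\infty)$, this gives the power found by Baltagi, Kao and Wang (2017) and Li (2022). When $n/T\to\infty$, the power tends to $\alpha$. This corrects the consistency claim for that case in Li (2022, Section 4.1). The argument there needs $\lim n^{-1}\tr\Sigma_n^2>(\lim n^{-1}\tr\Sigma_n)^2$, whereas finitely many bounded spikes give equality.
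\end{remark}

The adjusted test keeps the same detection rate even when $k$ is proportional to $N$. It suffices that every linear combination of units retains more than half of its degrees of freedom.

\begin{theorem}\label{powerD}
Suppose that Assumptions \ref{A1}--\ref{A2} hold, $\|\Sigma_n\|_\op=O(1)$, $n,T\to\infty$, and $A\succeq(\frac12+\varepsilon)TI_n$ for some fixed $\varepsilon>0$. If $\psi_n\to\infty$, then $(D-\hat\kappa\omega)/\tau\to\infty$ in probability.
\end{theorem}

\section{Conclusion}

The residual-based John's test needs no relation between $n$ and $T$; what limits its validity is the design. With $o(\sqrt{nT})$ regressors, the design can be ignored. With more, an explicit correction restores normality as long as the residual degrees of freedom dominate $nT/\sqrt{\min(n,T)}$.

Three questions remain open. We have shown the last threshold to be sharp for $D$, but not for $J$. We have not determined the weakest moment condition when $\rho\to0$. Finally, the proofs use strict exogeneity and do not cover dynamic panels.

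\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Anscombe, F. J. (1961). Examination of residuals. \emph{Proc. Fourth Berkeley Symp.} 1, 1--36.
\item Bai, Z., Li, H. and Pan, G. (2019). Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. \emph{Bernoulli} 25, 1838--1869.
\item Bai, Z., Pan, G. and Yin, Y. (2016). Homoscedasticity tests for both low and high-dimensional fixed design regressions. arXiv:1603.03830.
\item Baltagi, B. H., Feng, Q. and Kao, C. (2011). Testing for sphericity in a fixed effects panel data model. \emph{Econometrics Journal} 14, 25--47.
\item Baltagi, B. H., Kao, C. and Peng, B. (2015). On testing for sphericity with non-normality in a fixed effects panel data model. \emph{Statist. Probab. Lett.} 98, 123--130.
\item Baltagi, B. H., Kao, C. and Wang, F. (2017). Asymptotic power of the sphericity test under weak and strong factors in a fixed effects panel data model. \emph{Econometric Reviews} 36, 853--882.
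\item Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.} 105, 810--819.
\item John, S. (1971). Some optimal multivariate tests. \emph{Biometrika} 58, 123--127.
\item John, S. (1972). The distribution of a statistic used for testing sphericity of normal distributions. \emph{Biometrika} 59, 169--173.
\item Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Ann. Statist.} 30, 1081--1102.
\item Li, Zhaoyuan (2022). On John's test for sphericity in large panel data models. arXiv preprint, July 2022.
\item Li, Zeng and Yao, J. (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. \emph{Electron. J. Stat.} 10, 2973--3010.
\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. Math.} 171, 295--341.
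\item Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38, 1947--1985.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\item Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII, 247--262.
\item Qiu, J., Li, Z. and Yao, J. (2023). Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications. \emph{Ann. Statist.} 51, 1427--1451.
\item Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.
\item Tieplova, D., D\"ornemann, N. and Kutta, T. (2026). Goodness-of-fit testing for groupwise spherical error structures. arXiv:2610.03469.
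\item Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \emph{Electron. J. Stat.} 7, 2164--2192.
\end{list}}

\appendix

\section{Preliminaries on polynomials in independent variables}\label{appA}

Below, $C$ denotes a constant that may change from line to line, and $\be_j$ is a standard basis vector. For the bootstrap we need a little more than Assumption \ref{A2}. In Appendices \ref{appA} and \ref{appB}, the common law of the $z_a$ may also vary with $N$, provided that $z_a^4$ is uniformly integrable and $\gamma_4$ tends to a limit larger than $1$. Statements involving eighth moments refer to a fixed law.

For a symmetric array $g$ of order $q$, let $g_{(r)}$ be its arrangement as an $N^r\times N^{q-r}$ matrix. We use three known facts.
\begin{itemize}
\item[(F1)] For symmetric $F$, $\var(z'Fz)=2\sum^*F_{ab}^2+(\gamma_4-1)\sum_aF_{aa}^2=2\|F\|^2+\kappa\sum_aF_{aa}^2$.
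\item[(F2)] Let $L$ be a multilinear polynomial of degree at most 3 in independent variables with mean $0$, variance $1$ and fourth moments at most $C_0$. Then $\E|L|^3\le C(\E L^2)^{3/2}$, with $C$ depending only on $C_0$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3).
\item[(F3)] A sequence in the Gaussian chaos of order $q\ge2$, with kernels $g$ and variances tending to $v$, converges to $N(0,v)$ if and only if $\|g_{(r)}g_{(r)}'\|\to0$ for $1\le r<q$ (Nualart and Peccati, 2005). Finitely many asymptotically normal sequences with convergent variances, in chaoses of different orders, converge jointly to independent normal variables (Peccati and Tudor, 2005).
\end{itemize}
For a symmetric array $g$ of order four, put
\begin{gather*}
Y_g=\sum\nolimits^*g_{abce}z_az_bz_cz_e,\qquad
W_g=\sum g_{abce}z_az_bz_cz_e-6\sum g_{aabc}z_bz_c+3\sum g_{aabb},\\
\delta(g)^2=\sum_{a,b,c}g_{aabc}^2+\sum_b\Big(\sum_ag_{aaab}\Big)^2 .
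\end{gather*}
Note that $\E Y_g^2\le24\|g\|^2$. The entries of $g$ with a repeated index have sum of squares at most $6\delta(g)^2$. For normal $z$, $W_g$ is the element of the fourth chaos with kernel $g$, and its variance is $24\|g\|^2$.

\begin{lemma}\label{clt}
Let $F$ be symmetric with trace zero. Suppose that
\[
\|g_{(1)}\|_\op+\|g_{(2)}\|_\op+\delta(g)+\|F\|_\op\to0,\qquad 24\|g\|^2+\var(z'Fz)\to v<\infty .
\]
Then $Y_g+z'Fz\cvd N(0,v)$.
\end{lemma}

\begin{proof}
With $u_a=z_a^2-1$, the variable equals $Y_g+\sum^*F_{ab}z_az_b+\sum_aF_{aa}u_a$. Replace the pairs $(z_a,u_a)$, one at a time, by independent centered normal pairs with the same covariance matrix. At step $a$ the variable has the form $S_a+z_aL_a+F_{aa}u_a$. Here $(S_a,L_a)$ is independent of the $a$th pair, and $L_a$ is multilinear of degree at most 3 with
\[
\E L_a^2\le96\sum_{b,c,e}g_{abce}^2+4\sum_{b\ne a}F_{ab}^2 .
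\]
Thus $\max_a\E L_a^2\to0$ and $\sum_a\E L_a^2=O(1)$.

Expand a test function with three bounded derivatives around $S_a$. The terms of order at most two have the same expectation before and after the replacement. The remainder is at most $C\chi(z_aL_a+F_{aa}u_a)$, where $\chi(x)=\min(x^2,|x|^3)$ satisfies $\chi(x+y)\le8\{|x|^3+\chi(y)\}$. By (F2), the total error is at most
\[
C\sum_a(\E L_a^2)^{3/2}+C\sum_aF_{aa}^2\,\E\{u_a^2\min(1,\|F\|_\op|u_a|)\},
\]
plus the same expression for the normal pairs. The first sum tends to zero. So does the second, because either $u_a\equiv0$, or $\sum_aF_{aa}^2=O(1)$ by (F1) and $u_a^2$ is uniformly integrable.

After the replacement, the three terms lie in the chaoses of orders 4, 2 and 1, and their total variance tends to $v$. The kernel of the first is within $\sqrt6\,\delta(g)$ of $g$. Moreover $\|g_{(r)}g_{(r)}'\|\le\|g_{(r)}\|_\op\|g\|\to0$ for $r=1,2,3$, since $g_{(3)}=g_{(1)}'$. The kernel of the second has bounded norm and spectral norm at most $2\|F\|_\op$. Now apply (F3) along subsequences on which the three variances converge.
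\end{proof}

\begin{lemma}\label{wick}
If $\max_a\sum_bg_{aaab}^2\le1$, then
\[
W_g=Y_g+\kappa\sum_ag_{aaaa}+O_p(\delta(g))+\zeta_N,
\]
where $\zeta_N=o_p(N)$. If $\E z_{11}^8<\infty$, one can take $\zeta_N=0$.
\end{lemma}

\begin{proof}
Let $h_2(x)=x^2-1$, $h_3(x)=x^3-3x$ and $h_4(x)=x^4-6x^2+3$. Grouping equal indices gives
\begin{align*}
W_g-Y_g={}&6\sum\nolimits^*g_{aabc}h_2(z_a)z_bz_c+3\sum\nolimits^*g_{aabb}h_2(z_a)h_2(z_b)\\
&+4\sum\nolimits^*g_{aaab}h_3(z_a)z_b+\sum_ag_{aaaa}h_4(z_a).
\end{align*}
Products of independent centered factors over different index sets are orthogonal. Hence the first two sums are $O_p(\delta(g))$.

In the last two sums, write $h_j=\E h_j(z_a)+\bar h_j$. The means contribute $\kappa\sum_ag_{aaaa}$ and the linear form $4\E z_{11}^3\sum_b(\sum_{a\ne b}g_{aaab})z_b$, which is $O_p(\delta(g))$. What remains is
\[
4\sum\nolimits^*g_{aaab}\bar h_3(z_a)z_b+\sum_ag_{aaaa}\bar h_4(z_a).
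\]
With eight moments, this is $O_p(\delta(g))$ by orthogonality. In general, fix $\epsilon>0$. Split each $\bar h_j(z_a)$ into a centered part bounded by $C_\epsilon$ and a centered part with $L^1$ norm at most $\epsilon$. The bounded parts contribute $O_p(\sqrt N)$ by orthogonality. Since $z_a$ is independent of $\sum_{b\ne a}g_{aaab}z_b$, whose $L^2$ norm is at most $1$, the other parts have total $L^1$ norm at most $5\epsilon N$. As $\epsilon$ is arbitrary, the remainder is $o_p(N)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

To cover the alternatives as well, let $\vect\hat V=Rz$ for an $N\times N$ matrix $R$ with $\|R\|_\op\le1$. Let $r_a$ be its columns, viewed as $n\times T$ matrices, and let $\Gamma=RR'$. Extend the notation of Section 3 by
\begin{gather*}
d=\tr\Gamma,\qquad A=\Gamma^{[1]}=\sum_ar_ar_a',\qquad B=\Gamma^{[2]}=\sum_ar_a'r_a,\qquad \theta=\langle\Gamma^\dagger,\Gamma\rangle,\\
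f_{abce}=\cP(r_a,r_b,r_c,r_e),\qquad \omega=\sum_af_{aaaa},\\
K=R'(A\otimes I_T+I_n\otimes B)R,\qquad H=2\{K-(\xi/d)R'R\}.
\end{gather*}
The formulas for $\rho,\hat s,\xi,\tau,\lambda,J,D$ and $\Delta$ are unchanged. Under $H_0$ we may take $\sigma_\nu=1$ and $R=Q$. Since $\tr K=\xi$, we have $\tr H=0$, and \eqref{JD} reads
\begin{equation}\label{JDH}
J=D+z'Hz/\hat s .
\end{equation}
From $0\preceq\Gamma\preceq I_N$ we get $0\preceq A\preceq TI_n$ and $0\preceq B\preceq nI_T$. Both matrices have trace $d$. Therefore $0\preceq K\preceq2MI_N$, and
\begin{equation}\label{basic}
\xi\le2Md,\qquad \|K\|^2\le2M\xi,\qquad \|H\|_\op\le4M,\qquad |\theta|\le\|\Gamma\|^2\le d,\qquad 0\le\omega\le d .
\end{equation}
By (F1), $\hat s=1+O_p(d^{-1/2})$.

For symmetric $N\times N$ matrices $E,F$, write $f[E,F]=\sum f_{abce}E_{ab}F_{ce}$. The coefficient of $t^2$ in $p(X+tY)$ shows that
\[
3\cP(X,X,Y,Y)=\langle XX',YY'\rangle+\langle X'X,Y'Y\rangle+\tr(XY'XY').
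\]
This is the rank one case of the following identity, which then holds by bilinearity. With $\tilde E=RER'$ and $\tilde F=RFR'$,
\begin{equation}\label{key}
3f[E,F]=\langle\tilde E^{[1]},\tilde F^{[1]}\rangle+\langle\tilde E^{[2]},\tilde F^{[2]}\rangle+\langle\tilde E^\dagger,\tilde F\rangle .
\end{equation}

\begin{lemma}\label{geometry}
For every $R$ with $\|R\|_\op\le1$:
\begin{itemize}
\item[(a)] $\|f_{(1)}\|_\op\le\sqrt N$, $\|f_{(2)}\|_\op\le M$ and $\|f\|\le N$;
\item[(b)] $6\|f\|\ge\rho^2N-3M$ and $\xi\le12M\|f\|+6M^2$;
\item[(c)] $\delta(f)^2\le\xi+d$ and $\max_a\sum_bf_{aaab}^2\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix one argument of $\tr(X_1X_2'X_3X_4')$ at $X$, and let the other three run over the standard basis. The resulting array contains each entry of $X$ exactly $N$ times and is otherwise zero. Its norm is thus $\sqrt N\|X\|$. Averaging over orderings and composing with the contraction $R$ gives the first bound. The third follows because $f_{(1)}$ has $N$ rows.

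By Cauchy--Schwarz, $\|F^{[1]}\|^2\le T\|F\|^2$ and $\|F^{[2]}\|^2\le n\|F\|^2$. Also $\|F^\dagger\|=\|F\|$. Since $f_{(2)}$ annihilates antisymmetric matrices, \eqref{key} gives $\|f_{(2)}\|_\op\le(n+T+1)/3\le M$.

(b) Consider the linear map $\Psi(E)=(RER')^{[1]}$ on symmetric matrices. Its squared Hilbert--Schmidt norm is
\[
\sum_{a,b}\Big\|\frac{r_ar_b'+r_br_a'}2\Big\|^2
=\frac12\sum_{a,b}\big\{\langle r_a'r_a,r_b'r_b\rangle+\tr(r_ar_b'r_ar_b')\big\}=\frac{\|B\|^2+\theta}2 .
\]
Let $E_1,\dots,E_\ell$ be an orthonormal basis of $(\ker\Psi)^\perp$. As $\Psi$ takes values in the $n\times n$ matrices, $\ell\le n^2$. By \eqref{key}, $\|\Psi(E_j)\|^2\le3f[E_j,E_j]+1$. The array $\sum_jE_j\otimes E_j$ has norm $\sqrt\ell$, so $\sum_jf[E_j,E_j]\le n\|f\|$. Summing over $j$ and using $|\theta|\le N$ gives the first of the inequalities
\[
\|B\|^2\le6n\|f\|+2n^2+N,\qquad \|A\|^2\le6T\|f\|+2T^2+N .
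\]
The second follows by exchanging rows and columns. Their sum bounds $\xi$. The first, together with $\|B\|^2\ge d^2/T$, yields $6\|f\|\ge d^2/N-2n-T$.

(c) Let $\Gamma_a=\vect(r_a)\vect(r_a)'$. By \eqref{key},
\[
(3f_{aabc})_{b,c}=R'\{(r_ar_a')\otimes I_T+I_n\otimes(r_a'r_a)+\Gamma_a^\dagger\}R .
\]
If $0\preceq L\preceq I_N$, then $\|R'LR\|^2\le\tr(R'LR)=\langle L,\Gamma\rangle$. Since $\|r_a\|\le1$, the three terms have squared norms at most $\langle r_ar_a',A\rangle$, $\langle r_a'r_a,B\rangle$ and $\|r_a\|^2$. Summing over $a$ gives $\sum f_{aabc}^2\le(\xi+d)/3$.

Next, $f_{aaab}=\langle r_ar_a'r_a,r_b\rangle$. Hence $\sum_bf_{aaab}^2\le\|r_ar_a'r_a\|^2\le1$, and
\begin{align*}
\sum_b\Big(\sum_af_{aaab}\Big)^2&\le\Big\|\sum_ar_ar_a'r_a\Big\|^2=\sum_{a,b}\tr\{r_a(r_a'r_b)r_b'(r_br_a')\}\\
&\le\sum_{a,b}\|r_a'r_b\|\,\|r_br_a'\|\le\|A\|\,\|B\|\le\xi/2 .
\end{align*}
Here we used $\sum_{a,b}\|r_a'r_b\|^2=\|A\|^2$ and $\sum_{a,b}\|r_br_a'\|^2=\|B\|^2$.
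\end{proof}

\subsection*{Proof of Proposition \ref{expansion}(a), for general $R$}
Taking $E=I_N$ in \eqref{key} gives
\[
W_f=p(\hat V)-2z'Kz-2z'R'\Gamma^\dagger Rz+\xi+\theta .
\]
By definition, $\hat s^2D=p(\hat V)-2\hat s\,z'Kz+\hat s^2(\xi-\theta)$. Therefore
\[
\hat s^2D=W_f+2(z'R'\Gamma^\dagger Rz-\theta)-2(\hat s-1)(z'Kz-\xi)+(\hat s-1)^2\xi-(\hat s^2-1)\theta .
\]
Both quadratic forms on the right are centered at their means. Whenever $d\to\infty$, (F1) and \eqref{basic} give
\begin{equation}\label{DW}
\hat s^2(D-\kappa\omega)=W_f-\kappa\omega+O_p\big(\sqrt d+\sqrt{M\xi/d}\big).
\end{equation}
The remainder is $O_p(M)$.

Now $\rho^2N/M=\rho^2m\to\infty$. Lemma \ref{geometry}(b) shows that $\tau\ge\rho^2N/2$ eventually. Together with part (c), it gives
\begin{equation}\label{small}
M=o(\tau),\qquad \delta(f)^2=O(M\tau+M^2)=o(\tau^2).
\end{equation}
Apply Lemma \ref{wick} to $W_f$ in \eqref{DW}. By Assumption \ref{A3}, either $\zeta_N=0$ or $N=O(\tau)$. In both cases $\zeta_N=o_p(\tau)$. Since $Y_f=O_p(\tau)$ and $\hat s\to1$, we conclude that $D=\kappa\omega+Y_f+o_p(\tau)$. \qed

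\medskip
The quantities $D,J,f,\omega,\theta,\xi$ and $H$ are homogeneous of degree four in $R$. The expansion of $D$ and \eqref{small} therefore also hold when $\|R\|_\op=O(1)$. So do \eqref{basic} and Lemma \ref{geometry}(a), up to constant factors.

\subsection*{Proof of Proposition \ref{expansion}(b)}
Here $R=Q$. Let $g_{a_1a_2a_3a_4}=\sum_cQ_{ca_1}Q_{ca_2}Q_{ca_3}Q_{ca_4}$. Since $Q$ is a projection,
\[
\|g\|^2=\sum_ag_{aaaa}=\eta\le d,\qquad W_g=\sum_c(\hat\nu_c^4-6Q_{cc}\hat\nu_c^2+3Q_{cc}^2).
\]
Moreover $\sum_bg_{aaab}^2\le\sum_cQ_{ca}^6\le1$, and by Cauchy--Schwarz
\[
\sum_b\Big(\sum_ag_{aaab}\Big)^2\le\sum_c\Big(\sum_aQ_{ca}^3\Big)^2\le\eta .
\]
So $\delta(g)^2\le2\eta$, and Lemma \ref{wick} gives $W_g=\kappa\eta+O_p(\sqrt\eta)+\zeta_N$. Next,
\[
\hat s^2\eta\hat\kappa=W_g-6(\hat s-1)\sum_cQ_{cc}(\hat\nu_c^2-Q_{cc})+3(\hat s-1)^2\sum_cQ_{cc}^2 .
\]
The first sum is $O_p(\sqrt d)$ by (F1), and the second is at most $d$. Both corrections are thus $O_p(1)$. Also $(\hat s^2-1)\eta=O_p(\sqrt\eta)$. Hence, whenever $\eta\to\infty$,
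\begin{equation}\label{kappa}
\hat s^2(\hat\kappa-\kappa)=O_p(\eta^{-1/2})+\zeta_N/\eta .
\end{equation}
Finally,
\begin{equation}\label{eta}
\eta\ge\sum_cQ_{cc}^4\ge\rho^4N\ge(\rho^2m)^2,\qquad \omega\le\sum_cQ_{cc}^2\le\sqrt{N\eta}.
\end{equation}
Under Assumption \ref{A3}, it follows that $\hat\kappa-\kappa=o_p(1)$ and
\[
\omega(\hat\kappa-\kappa)=O_p(\sqrt N)+O_p(\rho^{-2})\,\zeta_N=o_p(\tau).
\]
This proves part (b). \qed

\subsection*{Proof of Theorem \ref{main}}
Let $\varsigma^2=\tau^2+\lambda^2$. By Lemma \ref{geometry}(a), \eqref{basic} and \eqref{small}, Lemma \ref{clt} applies with $v=1$ to the pairs $(g,F)=(f/\tau,0)$ and $(g,F)=(f/\varsigma,H/\varsigma)$. Proposition \ref{expansion} and \eqref{JDH} then give both limits. If $\gamma_4>1$, then $\sum_aH_{aa}^2\le\lambda^2/(\gamma_4-1)$ by (F1). Replacing $\kappa$ by $\hat\kappa$ therefore multiplies $\varsigma^2$ by $1+o_p(1)$. \qed

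\section{Proof of Theorem \ref{sharp}}

Let $w_j=(\be_{2j-1}-\be_{2j})/\sqrt2\in\mathbb R^T$ for $j\le\lfloor T/2\rfloor$. Given an $n\times\lfloor T/2\rfloor$ matrix $\Omega$ of zeros and ones, let $Q$ project onto the span of the orthonormal matrices $\be_iw_j'$ with $\Omega_{ij}=1$. This span lies in the range of $Q_0$. It is the residual space of the design whose regressors span its orthogonal complement in that range.

In this basis, $\tr(X_1X_2'X_3X_4')$ takes the value $1$ on exactly $p(\Omega)$ quadruples and vanishes on the others. The nonzero eigenvalues of $A$ and $B$ are the nonzero row and column sums of $\Omega$. Hence
\[
\|f\|^2\le p(\Omega),\qquad \xi\le2p(\Omega),\qquad d=\sum_{i,j}\Omega_{ij},\qquad \eta=d/4 .
\]

Call the columns of $\Omega$ its \emph{lines} if $n\ge T$, and use the rows otherwise. There are at most $m$ lines, of common length $L\in[M/3,M]$. Fill the first line with ones. Draw the other entries independently, equal to one with probability $\pi=2\sqrt{c/m}$.

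The number $p(\Omega)$ is the sum of the squared inner products over ordered pairs of lines. One inner product equals $L$, at most $3m$ are Binomial$(L,\pi)$, and the rest are Binomial$(L,\pi^2)$. Thus
\[
\E p(\Omega)\le M^2+3m(\pi^2M^2+M)+m^2(\pi^4M^2+\pi^2M)=O(M^2).
\]
Also $d/(\pi N/2)\to1$ in probability, because $M=o(\pi N)$. We may therefore fix a sequence of matrices $\Omega$ with $p(\Omega)=O(M^2)$ and $\rho^2m\to c$. For this sequence,
\[
\tau=O(M),\qquad \xi=O(M^2),\qquad M=o(d),\qquad d=o(M^2).
\]

Let $\sqrt L\,E$ be the projection onto the span of the basis matrices of the first line. Then $\|E\|=1$, $QEQ=E$, and one partial trace of $E$ has squared norm $L$. By \eqref{key}, $\|f_{(2)}\|_\op\ge(L-1)/3$. Consequently $\tau$ is of exact order $M$, and
\[
\|f_{(2)}f_{(2)}'\|/\tau^2\ge\|f_{(2)}\|_\op^2/\tau^2
\]
is bounded away from zero. By (F3), $W_f/\tau$ does not converge to $N(0,1)$.

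Since $\kappa=0$, \eqref{DW} gives $D=W_f+o_p(M)$, and \eqref{kappa} gives $\hat\kappa\omega=O_p(\sqrt d)=o_p(M)$. So $(D-\hat\kappa\omega)/\tau=W_f/\tau+o_p(1)$, which proves the theorem. \qed

\section{Proofs of Theorems \ref{GRJ} and \ref{power}}

For any $N\times N$ matrix $L$, expanding the fourth power of each coordinate of $Lz$ gives
\begin{equation}\label{fourth}
\E\sum_a(Lz)_a^4\le(3+\gamma_4)\|L\|_\op^2\|L\|^2 .
\end{equation}

\begin{lemma}\label{Glemma}
In the notation of Appendix \ref{appB}, suppose that $n,T\to\infty$, $\|R\|_\op=O(1)$, $Q_0R=R$ and $\rho\to1$.
\begin{itemize}
\item[(a)] If $\Delta/N\to\infty$, then $G\to\infty$ in probability.
\item[(b)] If $\|R-I_N\|^2=o(N)$, then $\hat\gamma_4\to\gamma_4$ in probability and $D/N\cvd N(\kappa,4)$. If in addition $\Delta/N\to c<\infty$, then $G\cvd N(c,4)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $Q_0R=R$, we have $B=C_TBC_T$. It follows that $\xi=d^2/n+d^2/(T-1)+\Delta$ and
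\[
H=2R'(A^\circ\otimes I_T+I_n\otimes B^\circ)R-2(\Delta/d)R'R .
\]
As $\Delta\le\xi=O(Md)$, this gives $\|H\|=O(\sqrt{M\Delta})$. Substituting the formula for $\xi$ in \eqref{JD}, we also get
\[
J=\rho^2N\Big(T\hat U-n-\frac n{T-1}\Big)-\Delta-\theta .
\]
By \eqref{JDH} and (F1),
\begin{equation}\label{Gexp}
G=\frac{D+\theta+\Delta}{\rho^2N}-(\hat\gamma_4-2)+O_p\Big(\sqrt{\frac{\Delta}{Nm}}\Big).
\end{equation}
Appendix \ref{appB} shows that $D=O_p(N)$ and $\theta=O(N)$, and \eqref{fourth} shows that $\hat\gamma_4=O_p(1)$. This proves (a).

For (b), apply \eqref{fourth} to $L=R-I_N$. Minkowski's inequality and the law of large numbers then give $\hat\gamma_4\to\gamma_4$. Let $f^0$ be the array that corresponds to $R=I_N$. Then
\[
Y_{f^0}=4\sum_{i<j}\sum_{s<t}z_{is}z_{js}z_{jt}z_{it}
\]
has variance $4n(n-1)T(T-1)$. Also $\delta(f^0)^2=O(MN)$ by Lemma \ref{geometry}(c). Hence $24\|f^0\|^2\sim4N^2$.

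Change the four arguments one at a time and use $\|f^0_{(1)}\|_\op\le\sqrt N$. This gives $\|f-f^0\|\le C\sqrt N\|R-I_N\|=o(N)$, so $\tau\sim2N$. Since $p$ is Lipschitz on bounded sets, with a constant free of $n$ and $T$, and since $I_N^\dagger=I_N$, we also have
\[
|\omega-N|\le C\sum_a\|\vect r_a-\be_a\|=o(N),\qquad |\theta-N|\le C\sqrt N\|\Gamma-I_N\|=o(N).
\]
The expansion of $D$ and Lemma \ref{clt} now yield $D/N\cvd N(\kappa,4)$. The last claim follows from \eqref{Gexp}, because $\kappa+1=\gamma_4-2$.
\end{proof}

\subsection*{Proof of Theorem \ref{GRJ}}
Take $R=Q$, for which $\|R-I_N\|^2=n+k=o(N)$. Parts (a) and (c) follow from Lemma \ref{Glemma}; for the equivalence in (a), pass to subsequences on which $\Delta/N$ converges in $[0,\infty]$.

For (b), the matrices $P^{[1]}$ and $P^{[2]}$ are nonnegative definite with trace $k$. By \eqref{Delta},
\[
\Delta=\Big(\|P^{[1]}\|^2-\frac{k^2}n\Big)+\Big(\|P^{[2]}\|^2-\frac{k^2}{T-1}\Big)\le2k^2,
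\]
and both brackets are nonnegative. So $k=o(\sqrt N)$ is sufficient.

Conversely, suppose that $k\ge\epsilon\sqrt N$ along a subsequence. Let $w_1,\dots,w_{T-1}$ be an orthonormal basis of $\mathbf 1^\perp$. The grid of pairs $(i,j)$ consists of $\ell=\min(n,T-1)$ lines of length $L=\max(n,T-1)$. Choose $k$ regressors $\be_iw_j'$ by filling these lines one after another. The line counts are the eigenvalues of one partial trace of $P$, so
\[
\Delta\ge\tfrac12k\min(k,L)-k^2/\ell .
\]
Since $\ell\to\infty$ and $k=o(\ell L)$, the second term is negligible relative to the first. As $L\ge\sqrt N/2$, the ratio $\Delta/N$ stays away from zero along the subsequence. Now use (a). \qed

\subsection*{Proof of Theorem \ref{power}}
Take $R=Q(\Sigma_n^{1/2}\otimes I_T)$. Then
\[
\Gamma-\Sigma_n\otimes C_T=-P(\Sigma_n\otimes I_T)Q_0-Q(\Sigma_n\otimes I_T)P
\]
is symmetric, has rank at most $2k$, and has bounded spectral norm. By its spectral decomposition, its trace and the norms of its partial traces are $O(k)$. The quantities computed from $R$ therefore satisfy
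\[
\rho\to1,\qquad \|A^\circ-(T-1)(\Sigma_n-I_n)\|=O(k),\qquad \|B^\circ\|=O(k).
\]
Hence $\sqrt{\Delta/N}=(1-1/T)\sqrt{\psi_n}+o(1)$.

It suffices to consider subsequences with $\psi_n\to\psi\in[0,\infty]$. If $\psi=\infty$, use Lemma \ref{Glemma}(a). Otherwise,
\[
\|R-I_N\|\le\sqrt T\,\|\Sigma_n-I_n\|+\sqrt{n+k}=o(\sqrt N),
\]
and Lemma \ref{Glemma}(b) gives $G\cvd N(\psi,4)$. \qed

\section{Proof of Theorem \ref{boot}}

Since $\rho\ge\varepsilon$, \eqref{kappa} and \eqref{eta} show that $\tilde\gamma\to\gamma_4$ in probability. Call a sequence of laws for the $z_a$ \emph{admissible} if it is the true law, or a sequence of three-point laws with nonrandom parameters tending to $\gamma_4$. Appendices \ref{appA} and \ref{appB} apply to all admissible sequences.

We show that every subsequence has a further subsequence along which a nonrandom affine normalization of $D$ has a continuous limit law. Both the normalization and the limit will be the same for all admissible sequences. By P\'olya's theorem, $\sup_x|\mathcal F_{\gamma}(x)-\Pr(D\le x)|$ then tends to zero along every nonrandom sequence $\gamma\to\gamma_4$, and hence in probability at $\gamma=\tilde\gamma$. Continuity of the limit also makes $\mathcal F_{\tilde\gamma}(D)$ asymptotically uniform. After passing to a subsequence, one of three cases holds.

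\emph{Case 1: $m\to\infty$.} Here $\omega=O(\tau)$. Proposition \ref{expansion}(a) and Lemma \ref{clt} give $(D-\kappa\omega)/\tau\cvd N(0,1)$ for every admissible sequence, where $\kappa$ is the true value.

\emph{Case 2: $T$ is constant and $n\to\infty$.} Let $Z=n^{-1/2}(\hat V'\hat V-\hat sB)$. By \eqref{JD},
\[
D=n\|Z\|^2/\hat s^2-2\tr(\hat V'A\hat V)/\hat s+\|A\|^2-\theta .
\]
Since $\|A\|^2\le nT^2$, (F1) gives $\tr(\hat V'A\hat V)/\hat s=\|A\|^2+O_p(\sqrt n)$. Thus
\[
(D+\|A\|^2+\theta)/n=\|Z\|^2/\hat s^2+o_p(1).
\]
For a fixed symmetric $T\times T$ matrix $E$, we have $\langle E,Z\rangle=z'F_Ez$ with
\[
F_E=n^{-1/2}\{Q(I_n\otimes E)Q-d^{-1}\langle E,B\rangle Q\}.
\]
This matrix has trace zero, bounded norm, and spectral norm $O(n^{-1/2})$. Pass to a subsequence along which the quadratic forms $E\mapsto\|F_E\|^2$ and $E\mapsto\sum_a(F_E)_{aa}^2$ converge. By Lemma \ref{clt} with $g=0$, (F1) and the Cram\'er--Wold device, $Z$ converges to a centered normal matrix $Z_\infty$. Its law is the same for all admissible sequences.

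It remains to check that $Z_\infty$ is not identically zero. Along a further subsequence, some fixed $t$ satisfies $B_{tt}\ge d/T$. Take $E=\be_t\be_t'$. The matrix $Q(I_n\otimes E)Q$ has rank at most $n$. So $F_E$ has the eigenvalue $-n^{-1/2}B_{tt}/d$ with multiplicity at least $d-n\ge\varepsilon N$. Therefore $\|F_E\|^2\ge\varepsilon/T$, and (F1) gives
\[
\var\langle E,Z_\infty\rangle\ge\min(2,\gamma_4-1)\,\varepsilon/T>0 .
\]
Hence $\|Z_\infty\|^2$ is a nontrivial weighted sum of independent $\chi^2_1$ variables, and its law is continuous.

\emph{Case 3: $n$ is constant and $T\to\infty$.} Case 2 used only that $Q$ is a projection of rank at least $M+\varepsilon N$. It therefore applies with rows and columns exchanged. \qed

\section{Proof of Theorem \ref{powerD}}

Here $d,A,B,\xi,\theta,\omega,\tau$ and $D$ are computed from $Q$, as in Section 3. Both $d=\tr A$ and $\tr(\Sigma_nA)$ lie in $[N/2,N]$. By scale invariance, we may replace $\Sigma_n$ by $S=d\,\Sigma_n/\tr(\Sigma_nA)$; the scale factor lies in $[1/2,2]$. Take $R=Q(S^{1/2}\otimes I_T)$, so that $\tr RR'=d$. Mark the quantities of Appendix \ref{appB} computed from this $R$ by a subscript $1$. Put
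\[
\Lambda=\|A_1-A\|^2+\|B_1-B\|^2,\qquad X=\langle A_1-A,\hat V\hat V'\rangle+\langle B_1-B,\hat V'\hat V\rangle .
\]
Since $\E\hat V\hat V'=A_1$ and $\E\hat V'\hat V=B_1$, we have
\[
D-D_1=2X/\hat s+\xi-\xi_1-\theta+\theta_1,\qquad 2\E X+\xi-\xi_1=\Lambda .
\]
By (F1), $\var X=O(M\Lambda)$. Also $|\E X|\le\sqrt{\Lambda\xi_1}=O(\sqrt{\Lambda Md})$. Hence $X/\hat s=\E X+O_p(\sqrt{M\Lambda})$. Appendix \ref{appB} gives $D_1=O_p(N)$ and $\theta,\theta_1,\omega,\tau=O(N)$. By \eqref{eta} and \eqref{fourth}, $\hat\kappa=O_p(1)$. Therefore
\[
D-\hat\kappa\omega=\Lambda+O_p(\sqrt{M\Lambda}+N),
\]
and it suffices to show that $\Lambda/N\to\infty$.

Let $E=S-I_n$ and $F=E\otimes I_T$. Then $A_1-A=(QFQ)^{[1]}$, and
\begin{align*}
\langle A_1-A,E\rangle=\|QFQ\|^2&\ge\|F\|^2-2\|(I_N-Q)F\|^2\\
&=\tr\{E^2(2A-TI_n)\}\ge2\varepsilon T\|E\|^2 .
\end{align*}
By Cauchy--Schwarz, $\Lambda\ge4\varepsilon^2T^2\|E\|^2$. Finally, $\|E\|\ge\|S-(\tr S/n)I_n\|\ge\frac12\|\Sigma_n-I_n\|$. Thus $\Lambda/N\ge\varepsilon^2\psi_n\to\infty$. \qed

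\end{document}
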